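# Tight Integrality Gap Exponents for the Set-covering Refueling Station Location Problem with Routing and Multiple Vehicle Types

Claude

*Autonomous unpublished manuscript*

Vehicles that travel between the same origin and destination may differ in their range and in the detour that their drivers accept. The node-cut formulation of the refueling station location problem with routing (RSLP-R) accommodates such fleets, and its linear relaxation is often very tight in experiments. In this study, we determine its worst case. Fix $k\ge2$ and suppose that every minimal set of stations that refuels a demand has at most $k$ members. We prove that the largest integrality gap of the set-covering version on $n$ nodes is $n^{1-1/k\pm o(1)}$. The lower bound holds on a symmetric network with a single origin-destination pair and $n^{1-o(1)}$ vehicle types, each with its own range and tolerance. For the maximum-covering version of these instances with a suitable budget, there is an $s=n^{1-1/k-o(1)}$ such that branch-and-cut with variable branching needs $2^s$ nodes, even when it is given every valid inequality with at most $s$ cover variables. We also give explicit instances on one highway, with stations allowed at the ends of access roads but not at the junctions. Their optimal value is the arithmetic Kakeya function up to a factor $2k$. Their gap exceeds $n^{0.596}$ for a suitable fixed $k$, and its exponent tends to one as $k$ grows if and only if the arithmetic Kakeya conjecture holds.

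## 1. Introduction

Our aim is to find out how weak the node-cut formulation of the refueling station location problem with routing (RSLP-R) can be, and how much of this weakness cutting planes and branching can repair. In the RSLP-R, stations are opened at the nodes of a road network. A vehicle flow is refueled if it can travel between its origin-destination (OD) pair without running out of fuel and without exceeding the distance that its drivers tolerate. The maximum-covering version refuels as much flow as possible with $p$ stations. The set-covering version refuels all of it with as few stations as possible.

Kuby and Lim (2005) formulated the location problem for fixed paths, and Kim and Kuby (2012) allowed the drivers to deviate. Yıldız, Arslan, and Karaşan (2016) solved the resulting problem by branch-and-price. Building on the network transformation of MirHassani and Ebrazi (2013), Arslan et al. (2019) gave a formulation with one variable per node and one per demand, whose constraints are length-bounded node cuts. Göpfert and Bock (2019) obtained such a formulation independently. Arslan et al. characterize when the constraints define facets, and they allow several ranges and tolerances on the same OD pair. Their preferred algorithm has root gaps below 5% on the California network with gravity flows, and up to about 50% on random networks.

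The closest theoretical study is by Sugishita, Carvalho, and Atallah (2024). They show that the node-cut relaxation is at least as strong as a relaxation with covering constraints for each path, and that it describes the convex hull for one demand with one simple path. They also define a *tight* relaxation, which convexifies every demand separately, and show that it can be arbitrarily stronger when non-simple paths are prescribed. These results compare relaxations with one another. We are not aware of a published determination of the worst-case ratio between the integer optimum and any of them.

Polynomial gaps are known for related problems in which arcs of a directed network are bought. Dinitz and Krauthgamer (2011) obtain $n^{1/3-\varepsilon}$ for directed spanners. Bodwin, Hoppenworth, and Trabelsi (2023) obtain $n^{1/2-o(1)}$ for directed Steiner forest, using $n^{2-o(1)}$ OD pairs. A single OD pair in a symmetric network with unit station costs looks much easier. Indeed, if its vehicles share a range, or share a tolerance, then one demand dominates all the others.

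Another related subject is the study of small sets that contain many translated patterns. In a cyclic group of order $n$, the smallest set containing a translate of every $k$-element set has order $n^{1-1/k}$ (Alon, Bukh, and Sudakov 2009). When only arithmetic progressions are required, one obtains the arithmetic Kakeya problem (Katz and Tao 2002, Green and Ruzsa 2019), whose exponent is open. Bakshi et al. (2026) recently connected that problem to linear hashing.

In this paper, we show that one OD pair already produces the worst gap exponent once range and tolerance vary together. With at most $k$ stops, the exponent for the set-covering version is exactly $1-1/k$. The lower bound has two ingredients. First, a range and a tolerance can jointly force a vehicle to stop at a translate of a prescribed pattern, provided that the patterns form a monotone chain. Second, there is a chain of at most $n$ patterns that requires the same exponent as the family of all patterns. The instances also withstand branching and a large class of valid inequalities. For the chain of arithmetic progressions, a single highway with access roads suffices.

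Section 2 states the gap bounds, Section 3 describes the instances, and Section 4 treats branch-and-cut. All proofs are in the Appendix.

## 2. Definitions, Formulations and Worst-case Analysis

We use the model of Arslan et al. (2019). The road network is a weighted directed graph $G=(N,A)$ with $n=|N|$ and shortest path distances $\delta_{uv}$. It is *symmetric* if every arc has a reverse arc of the same length, and we call such a pair a road. A demand $q\in Q$ has an origin $o_q$, a destination $d_q$, a flow $f_q$, a range $r_q$ and a tolerated total distance $\lambda_q$.

A *trip* of $q$ is a nonempty sequence $v_1,\dots,v_\ell$ of distinct nodes such that

$$\delta_{o_qv_1}\le r_q/2,\qquad \delta_{v_iv_{i+1}}\le r_q\quad(1\le i<\ell),\qquad \delta_{v_\ell d_q}\le r_q/2,$$

and these $\ell+1$ distances sum to at most $\lambda_q$. Trips are exactly the sequences of internal nodes of length-bounded paths in the transformed graph of Arslan et al. A set $X\subseteq N$ *refuels* $q$ if it contains all nodes of some trip. A set $S\subseteq N$ is a *$q$-node-cut* if it meets every trip, and $\Gamma_q$ denotes the family of these sets.

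**Definition 1.** A *route* of $q$ is an inclusion-minimal set that refuels $q$. An instance is a *$k$-stop instance* if every demand has a route and every route has at most $k$ nodes.

Throughout, $k\ge2$ is fixed, and constants in asymptotic notation may depend on $k$.

### 2.1. Natural Formulations

Let the location variable $x_v$ indicate a station at $v$, and let the cover variable $y_q$ indicate that $q$ is refueled. Write $x(S)=\sum_{v\in S}x_v$. The maximum-covering model is

$$\text{(MC)}\qquad \max\Big\{\sum_{q\in Q}f_qy_q:\ x(N)\le p,\ \ y_q\le x(S)\ \ \forall q\in Q,\ S\in\Gamma_q,\ \ x,y\text{ binary}\Big\}.$$

The set-covering model is

$$\text{(SC)}\qquad \min\big\{x(N):\ x(S)\ge1\ \ \forall q\in Q,\ S\in\Gamma_q,\ \ x\text{ binary}\big\}.$$

We write OPT for the optimal value of (SC) and LP for that of its linear relaxation. The *integrality gap* is OPT/LP. The relaxation contains all node cuts, so it is the best bound that any separation routine for these cuts can deliver.

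### 2.2. Worst-case Analysis

We begin with an upper bound for arbitrary networks and any number of OD pairs.

PROPOSITION 1. *Every $k$-stop instance satisfies $\mathrm{OPT}=O(n^{1-1/k}\,\mathrm{LP}^{1/k}\log n)$. In particular, its integrality gap is $O(n^{1-1/k}\log n)$.*

The proof combines standard tools: threshold rounding of length-bounded cuts (see Baier et al. 2006), independent sampling and a second moment estimate. Our main result is that the exponent cannot be lowered.

PROPOSITION 2. *For every sufficiently large $n$, there is a $k$-stop instance with at most $n$ nodes and at most $n$ demands such that*

$$\mathrm{LP}\le2k\qquad\text{and}\qquad \mathrm{OPT}\ge n^{1-1/k}\,2^{-O(\sqrt{\log n}\,\log\log n)}.$$

*The network is symmetric, its lengths are positive integers of size $O(n^2)$, and all demands have the same OD pair.*

Thus the worst-case exponent is $1/2$ for two stops and $2/3$ for three stops. As $k$ grows, it approaches the exponent of the trivial bound $\mathrm{OPT}/\mathrm{LP}\le n$.

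## 3. Construction of the Instances

All our instances have an origin $o$, a destination $d$ and $k$ layers of *sites*. Layer $j$ consists of the sites $(j,z)$ with $z\in\{0,\dots,2W-1\}$, so $n=2kW+2$. We regard $o$ as layer $0$ and $d$ as layer $k+1$. The demands $q=1,\dots,K$ travel from $o$ to $d$ and have unit flows.

**Definition 2.** A *chain* of width $W$ is a sequence of patterns $g_q\in\{0,\dots,W-1\}^k$, $q=1,\dots,K$, such that for each $j<k$ the step $\Delta_{q,j}=g_{q,j+1}-g_{q,j}$ is nondecreasing in $q$. A *translate* of $g_q$ is a set of sites of the form $\{(j,\theta+g_{q,j}):j=1,\dots,k\}$ with $\theta\in\mathbb Z$. An instance *realizes* the chain if the routes of each demand $q$ are exactly the translates of $g_q$.

PROPOSITION 3. *If an instance realizes a chain, then $k\le\mathrm{LP}\le2k$.*

### 3.1. Layered Networks

Given a chain, set $M=kK$, choose a multiple $R$ of three with $R\ge36MW$, and set $L=(k-\frac13)R$. Let $\rho_j(t)$ be the least $q$ with $t\le\Delta_{q,j}$, or $K+1$ if there is none. The network has the following roads.

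| Road | Length |
|---|---|
| between $o$ and $(1,z)$ | $R/3+Mz$ |
| between $(j,z)$ and $(j+1,z')$ | $R+\rho_j(z'-z)$ |
| between $(k,z)$ and $d$ | $R/3-Mz$ |

Demand $q$ has

$$r_q=R+q,\qquad \lambda_q=L+(k-1)q-M(g_{q,k}-g_{q,1}).$$

The range bounds each step $z'-z$ from above. Through the first and last roads, the tolerance bounds the sum of the steps from below. The two bounds meet, so every step is determined while the starting site remains free.

PROPOSITION 4. *For every chain, the layered instance realizes the chain.*

By increasing $R$, one can make all tolerance percentages, and all relative differences between ranges, arbitrarily small.

It remains to find a chain whose translates cannot share many sites. Independent random patterns do not form a chain, so we introduce the randomness one digit at a time. Products that separate scales in this way are familiar from spanner lower bounds (Abboud and Bodwin 2017). The difficulty here is that a station set is chosen after all the digits are known, and it may share sites at some scales but not at others.

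PROPOSITION 5. *For every sufficiently large integer $D$, there is a chain with $K=2^{D^2}$ patterns and width $W=(k+1)^DK$ that has the following property. In any instance realizing it, every set that refuels more than $K/D$ demands has at least*

$$\beta=K^{1-1/k}\,2^{-(k+2)D}(8D)^{-D}$$

*nodes.*

### 3.2. A Single Highway

The layered network is dense. We next realize the chain $g_{q,j}=(j-1)q$, of width $W=kK$, in a much simpler geometry.

Set $H=4W$, choose a multiple $R$ of three with $R\ge60W$, and set $L=(k-\frac13)R$. A highway runs from $o$ at position $0$ to $d$ at position $L$. Site $v$ lies at the end of a dead-end access road of length $h_v$, which leaves the highway at position $a_v$.

| Site $v$ | $a_v$ | $h_v$ |
|---|---|---|
| $(1,z)$ | $R/3+2z$ | $H+z$ |
| $(j,z)$, $1<j<k$ | $(j-\frac23)R+z$ | $H$ |
| $(k,z)$ | $(k-\frac23)R+2z$ | $H-z$ |

The junctions are not candidate locations. Formally, put $a_o=h_o=h_d=0$ and $a_d=L$, and let $G$ be the complete graph on $o$, $d$ and the sites, with the tree distances

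$$\delta_{uv}=h_u+|a_u-a_v|+h_v\qquad(u\ne v).$$

Demand $q$ has

$$r_q=R+2H+q,\qquad \lambda_q=L+2kH-2(k-1)q.$$

In words, drivers with a longer range accept a shorter detour. The instance has $n=2k^2K+2$ nodes.

Let $F_k(K)$ be the least size of a set of integers that contains a $k$-term arithmetic progression of each difference $1,\dots,K$.

PROPOSITION 6. *The highway instance realizes the chain $g_{q,j}=(j-1)q$, and $F_k(K)\le\mathrm{OPT}\le2kF_k(K)$. Its integrality gap therefore lies between $F_k(K)/(2k)$ and $2F_k(K)$.*

Known bounds on $F_k$ now give gaps on a highway.

- Counting differences gives $F_2(K)\ge\sqrt K$. For two stops, the highway thus attains the exponent of Proposition 1.
- Katz and Tao (1999) prove that a finite set of integer pairs $(a,b)$ on which each of $a$, $b$ and $a+b$ takes at most $\nu$ values has at most $\nu^{11/6}$ differences $a-b$. Applied to the first and last terms of the progressions, this gives $F_3(K)\ge K^{6/11}$. See Farnamfar (2026) for recent work on this case.
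- Let $\alpha=1.67513\ldots$ be the largest root of $\alpha^3-4\alpha+2=0$. For every $\varepsilon>0$ there is a $k$ with $F_k(K)\ge K^{1/\alpha-\varepsilon}$ for all large $K$ (Katz and Tao 2002; see Green and Ruzsa 2019, Sections 1 and 2, for the passage to progressions). For some fixed $k$, the gap therefore exceeds $n^{0.596}$ when $n$ is large.

The arithmetic Kakeya conjecture asserts that for every $\varepsilon>0$ there is a $k$ with $F_k(K)\ge K^{1-\varepsilon}$ for all large $K$. By Proposition 6, it is equivalent to the statement that the gap exponent of these highway instances tends to one as $k$ grows. An $O(n^{1-c})$ bound on their gap, with $c>0$ independent of $k$, would disprove the conjecture.

## 4. Limits of Branch-and-cut

A weak relaxation can often be repaired by further inequalities or by a small search tree. We show that this fails for a broad class of algorithms.

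**Definition 3.** An inequality in the variables of (MC) is *$s$-local* if at most $s$ cover variables have nonzero coefficients. An *$s$-local branch-and-cut algorithm* branches by fixing a free variable to zero or one, and prunes by bound, infeasibility or integrality. At each tree node, it may add any $s$-local inequalities that are valid for the integer solutions of (MC) respecting the fixings.

There is no restriction on the number of these inequalities, their location coefficients or the time needed to find them. All inequalities in the polyhedral analysis of Arslan et al. (2019), including those of the form $y_q+y_{\hat q}\le x(S)$, are 2-local. The tight relaxation of Sugishita, Carvalho, and Atallah (2024) is described by 1-local inequalities.

As in the classical argument of Jeroslow (1974), we show that no shallow node can be pruned.

PROPOSITION 7. *Suppose that an instance realizes a chain. Let $s\ge1$ be an integer with $12ks<\mathrm{OPT}$, and set $p=11ks$.*

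*(a) The optimal value of (MC) is less than $K-s$.*

*(b) After any fixing of at most $s$ variables, the relaxation of (MC) with all valid $s$-local inequalities has value at least $K-s$.*

*(c) Every $s$-local branch-and-cut algorithm needs at least $2^s$ tree nodes.*

On the three-stop highway, this applies with $s=\Omega(n^{6/11})$. On the layered network, the bounds in the tree are also far from the optimum.

PROPOSITION 8. *For the instances of Proposition 2, Proposition 7 applies with some $s=n^{1-1/k-o(1)}$ for which the following holds. Every tree node of depth at most $s$ has a bound of at least a $1-o(1)$ fraction of the total flow, while the optimal solution refuels only an $O(1/\sqrt{\log n})$ fraction.*

## 5. Conclusions

For every fixed number $k\ge2$ of stops, we have determined the worst-case gap exponent of the set-covering node-cut formulation. It equals $1-1/k$ and is attained on one OD pair with a mixed fleet. In the maximum-covering model, inequalities that involve few demands do not remove the difficulty, even when they are combined with exponentially many branching steps.

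These are worst-case results. The instances use finely tuned lengths, tolerances that depend on the vehicle type, and many types. Many demands are unavoidable, since $\mathrm{OPT}\le k|Q|$. The branch-and-cut bound does not cover inequalities with more than $s$ cover variables, branching on general disjunctions, or additional variables shared by the demands. These are the places to look for stronger guarantees. The exact worst-case exponent on a single highway remains open for $k\ge3$.

## Appendix. Proofs of Propositions

The proof of Proposition 2 uses Propositions 3 to 5, which are proved independently of it.

**Proof of Proposition 1.** We first reduce the number of demands. A range affects the trips only through its comparisons with the at most $2n^2$ numbers $\delta_{uv}$ and $2\delta_{uv}$. Among demands with the same OD pair and the same comparisons, it suffices to refuel one with least tolerance. Hence we need to refuel at most $3n^4$ demands.

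Let $x$ be an optimal solution of the relaxation, and fix a demand $q$. We claim that there is a probability distribution $\mu$ on its routes $U$ with

$$\sum_{U\ni v}\mu_U\le kx_v\qquad\text{for all }v\in N.\tag{1}$$

Consider maximizing $\sum_U\mu_U$ subject to (1) and $\mu\ge0$. The dual minimizes $k\sum_vx_vw_v$ over $w\ge0$ with $w(U)\ge1$ for every route. For such a $w$, the set $S=\{v:w_v\ge1/k\}$ meets every route and is therefore a $q$-node-cut. Thus $k\sum_vx_vw_v\ge x(S)\ge1$. Duality and scaling prove the claim.

Form a set $X$ by selecting each node independently with probability

$$\pi_v=\min\{1,\ k(kx_v)^{1/k}\}.$$

Write $\pi_J=\prod_{v\in J}\pi_v$. By (1), $\pi_U>0$ whenever $\mu_U>0$. Summing over those routes, define $Y=\sum_U\mu_U\mathbf 1[U\subseteq X]/\pi_U$. Then

$$\mathbb EY=1,\qquad \mathbb EY^2=\sum_{U,U'}\frac{\mu_U\mu_{U'}}{\pi_{U\cap U'}}.$$

Fix $U$, and let $J$ be a nonempty subset of $\{v\in U:\pi_v<1\}$. Since $|J|\le k$ and $kx_v<1$ on $J$,

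$$\sum_{U'\supseteq J}\mu_{U'}\le\min_{v\in J}kx_v\le\prod_{v\in J}(kx_v)^{1/k}=k^{-|J|}\pi_J.$$

The resulting bound also holds for $J=\emptyset$. Grouping the routes $U'$ according to the set $J=\{v\in U\cap U':\pi_v<1\}$ gives

$$\sum_{U'}\frac{\mu_{U'}}{\pi_{U\cap U'}}\le\sum_Jk^{-|J|}\le(1+1/k)^k<e.$$

So $X$ refuels $q$ with probability at least $(\mathbb EY)^2/\mathbb EY^2\ge1/e$. The distribution of $X$ does not depend on $q$, and concavity gives $\mathbb E|X|\le2k\,n^{1-1/k}\mathrm{LP}^{1/k}$.

Take the union of $\lceil e\ln(3n^4)\rceil$ independent copies of $X$. In expectation, at most one of the retained demands is not refueled. Adding a route for each such demand costs at most $k$ in expectation. The result follows because $\mathrm{LP}\ge1$. □

**Proof of Proposition 2.** Choose the largest $D$ with $2k(k+1)^D2^{D^2}+2\le n$. Then $D=\Theta(\sqrt{\log n})$ and $K=2^{D^2}\ge n2^{-O(D)}$. Realize the chain of Proposition 5 by Proposition 4, with $R=36MW=O(n^2)$. Proposition 3 gives $\mathrm{LP}\le2k$, and Proposition 5 gives

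$$\mathrm{OPT}\ge\beta\ge n^{1-1/k}2^{-O(D\log D)}.\qquad\square$$

**Proof of Proposition 3.** The $k$ layers are disjoint node cuts, so $\mathrm{LP}\ge k$. For each demand, the translates with $\theta=0,\dots,W-1$ are $W$ disjoint routes. Every node cut therefore contains at least $W$ sites. Assigning $1/W$ to every site is feasible and has value $2k$. □

**Proof of Proposition 4.** Since the steps are nondecreasing in $q$, the road between $(j,z)$ and $(j+1,z')$ has length at most $r_q$ if and only if $z'-z\le\Delta_{q,j}$.

Consider a translate of $g_q$. Its middle roads have length at most $r_q$, and its two end roads have length at most $R/3+2MW\le r_q/2$. Its total length is at most $\lambda_q$. Shortest path distances are no larger than road lengths, so the translate refuels $q$.

Conversely, take a trip of $q$ and expand its legs into shortest paths. We obtain an $o$–$d$ walk of length at most $\lambda_q\le L+2MW$, which the stops divide into pieces of length at most $r_q$. The walk uses a road between every two consecutive layers. Middle roads have length at least $R$, and all roads have length at least $R/3-2MW$. If the walk had more than $k+1$ roads, its length would be at least

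$$(k-1)R+3(R/3-2MW)=L+R/3-6MW\ge L+6MW,$$

which is too long. Hence the walk is $o,(1,z_1),\dots,(k,z_k),d$.

Because $k\ge2$, any two consecutive roads of this walk include a middle road. Their total length is at least $4R/3-2MW>r_q$. So every site of the walk is a stop, and $z_{j+1}-z_j\le\Delta_{q,j}$ for all $j<k$. If one of these inequalities were strict, then $z_k-z_1\le g_{q,k}-g_{q,1}-1$. The length of the walk would be at least

$$L-M(z_k-z_1)\ge L-M(g_{q,k}-g_{q,1})+M>\lambda_q,$$

since $M>(k-1)q$. All the inequalities are therefore equalities, and the trip contains a translate of $g_q$. □

**Proof of Proposition 5.** Put $m=2^D$ and $\Lambda=(k+1)m$, so that $K=m^D$ and $W=\Lambda^D$. Write $[m]=\{0,\dots,m-1\}$. We index the patterns by the words $b\in[m]^D$ in lexicographic order, and write $b|_i$ for the prefix of length $i$.

*Step 1: the chain.* For each word $u$ of length less than $D$ and each $j\in\{1,\dots,k\}$, choose a shift $\sigma_j(u)\in[m]$. For a word $b$ of length $i\le D$, define $\gamma_j(b)\in\mathbb Z^i$ by

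$$\gamma_j(b)_l=(j-1)b_l+\sigma_j(b|_{l-1}),\qquad l=1,\dots,i.$$

These coordinates lie in $\{0,\dots,\Lambda-1\}$. For $b\in[m]^D$, let

$$g_{b,j}=\sum_{l=1}^D\gamma_j(b)_l\,\Lambda^{D-l}\in\{0,\dots,W-1\}.$$

In the step $\Delta_{b,j}$, the coefficient of $\Lambda^{D-l}$ is $b_l+\sigma_{j+1}(b|_{l-1})-\sigma_j(b|_{l-1})$. Suppose that $b$ precedes $b'$ and that they first differ at position $l$. Their coefficients agree before $l$. At $l$, that of $b'$ is larger by at least one. After $l$, they differ by at most $3(m-1)\le\Lambda-1$. Hence $\Delta_{b',j}>\Delta_{b,j}$, and every choice of shifts gives a chain.

*Step 2: the choice of shifts.* A *weight of level $i$* is a function $\varphi:\mathbb Z_m^i\to\{1,2,\dots\}$ with

$$\sum_w(\varphi(w)-1)\le m^{i-k-2}.$$

For such a weight and a word $b$ of length $i$, define

$$\Phi_\varphi(b)=\sum_{\theta\in\mathbb Z_m^i}\ \prod_{j=1}^k\varphi\big(\theta+\gamma_j(b)\big),$$

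where addition is coordinatewise modulo $m$. A pair $(\psi,\varphi)$ of weights of levels $i-1$ and $i$ is *admissible* if

$$\frac1m\sum_{c\in\mathbb Z_m}\varphi(w,c)\le2\psi(w)\qquad\text{for all }w\in\mathbb Z_m^{i-1}.$$

We claim that the shifts can be chosen so that, for every $i\in\{1,\dots,D\}$ and every admissible pair,

$$\frac1{m^i}\sum_{b\in[m]^i}\frac{\Phi_\varphi(b)}{\Phi_\psi(b|_{i-1})}\le2^{k+1}m.\tag{2}$$

If $i<k+2$, both weights are identically one and every ratio equals $m$. For the other levels, choose all shifts independently and uniformly.

Fix $i\ge k+2$ and an admissible pair. Condition on the shifts at words of length less than $i-1$. This determines $\gamma_j(u)$ and $\Phi_\psi(u)$ for all $u\in[m]^{i-1}$. For each $c\in[m]$, the last coordinates of $\gamma_1(uc),\dots,\gamma_k(uc)$ are independent and uniform modulo $m$. Therefore

$$\mathbb E\,\Phi_\varphi(uc)=m\sum_{\theta\in\mathbb Z_m^{i-1}}\prod_{j=1}^k\Big(\frac1m\sum_{c'\in\mathbb Z_m}\varphi\big(\theta+\gamma_j(u),c'\big)\Big)\le2^km\,\Phi_\psi(u).$$

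It follows that the nonnegative variable

$$Y_u=\frac1{2^km^2}\sum_{c\in[m]}\frac{\Phi_\varphi(uc)}{\Phi_\psi(u)}$$

has expectation at most one. Under the conditioning, it depends only on $\sigma_1(u),\dots,\sigma_k(u)$, so the variables $Y_u$ are independent. Each outcome of these $k$ shifts has probability $m^{-k}$, which forces $Y_u\le m^k$. Inequality (2) says that $\sum_uY_u\le2m^{i-1}$. By the Chernoff bound, it fails with probability at most $\exp(-m^{i-k-1}/3)$.

A weight is specified by listing each point $w$ exactly $\varphi(w)-1$ times and padding the list with blanks. The number of pairs at level $i$ is thus at most $(m^D+1)^{2m^{i-k-2}}$. The probability that some admissible pair violates (2) at this level is at most

$$\exp\Big(-m^{i-k-2}\big(m/3-2\ln(m^D+1)\big)\Big)\le e^{-m/6}$$

for large $D$, because $m=2^D$. Since $De^{-m/6}<1$, the claim follows. Fix shifts that satisfy it.

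*Step 3: translates in $\mathbb Z_m^D$.* Let $B\subseteq\mathbb Z_m^D$. Say that $B$ *serves* $b$ if there is a $\theta\in\mathbb Z_m^D$ with $\theta+\gamma_j(b)\in B$ for all $j$. Suppose that $B$ serves more than $K/D$ words. For $0\le i\le D$ and $w\in\mathbb Z_m^i$, let $B_w$ be the set of elements of $B$ with prefix $w$, and put

$$\tau_i(w)=m^{i-k-2}\frac{|B_w|}{|B|},\qquad \varphi_i(w)=1+\lfloor\tau_i(w)\rfloor.$$

Each $\varphi_i$ is a weight of level $i$. Consecutive weights form an admissible pair, because

$$\frac1m\sum_c\varphi_i(w,c)\le1+\tau_{i-1}(w)\le2\varphi_{i-1}(w).$$

By (2) and Markov's inequality, for each $i$ at most $K/D^2$ words $b\in[m]^D$ have

$$\frac{\Phi_{\varphi_i}(b|_i)}{\Phi_{\varphi_{i-1}}(b|_{i-1})}>2^{k+1}D^2m.$$

Some served word $b$ avoids all $D$ exceptional sets. For the empty word we have $\Phi_{\varphi_0}=1$, so multiplying the ratios gives

$$\Phi_{\varphi_D}(b)\le(2^{k+1}D^2m)^D.$$

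On the other hand, $\varphi_D\ge m^{D-k-2}/|B|$ on $B$. Since $b$ is served, one term of $\Phi_{\varphi_D}(b)$ is at least $(m^{D-k-2}/|B|)^k$. Comparing the two bounds and using $(2^{k+1}D^2)^{1/k}\le4D$, we obtain

$$|B|\ge K^{1-1/k}\,m^{-k-2}(4D)^{-D}=2^D\beta.\tag{3}$$

*Step 4: return to station sets.* For an integer $z$, let $\operatorname{dig}(z)$ be the vector of the $D$ base-$\Lambda$ digits of $z\bmod W$, most significant first. Given $X\subseteq N$, define

$$B=\big\{(\operatorname{dig}(z)-c)\bmod m:\ (j,z)\in X\text{ for some }j,\ \ c\in\{0,1\}^D\big\}.$$

Then $|B|\le2^D|X|$. Suppose that $X$ refuels $b$, so that it contains the sites $(j,\theta+g_{b,j})$ for some integer $\theta$. Column addition gives

$$\operatorname{dig}(\theta+g_{b,j})\equiv\operatorname{dig}(\theta)+\gamma_j(b)+c_j\pmod\Lambda$$

for a vector of carries $c_j\in\{0,1\}^D$. As $m$ divides $\Lambda$, the set $B$ serves $b$. If $X$ refuels more than $K/D$ demands, (3) now gives $|X|\ge\beta$. □

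**Proof of Proposition 6.** The table gives, for every $j<k$,

$$\delta_{(j,z),(j+1,z')}=R+2H+z'-z.\tag{4}$$

It also shows that the sequence $o,(1,z_1),\dots,(k,z_k),d$ has total length

$$L+2kH-2(z_k-z_1).\tag{5}$$

The first and last legs of this sequence have length at most $R/3+10W\le r_q/2$. Hence every translate of $g_q$ refuels $q$.

Conversely, consider a trip of $q$. Nodes whose layers differ by at least two are at distance at least $4R/3-4W\ge R+16W$, whereas $r_q\le R+9W$. The layer therefore changes by at most one on each leg, and the trip visits every layer of sites.

The length of the trip is at least $L+2\sum_vh_v$, where the sum is over its stops. One site from each layer contributes more than $kH-2W$ to this sum, and any further site contributes more than $2W$. A trip with more than $k$ sites would thus be longer than $L+2kH>\lambda_q$. So the trip has exactly one site $(j,z_j)$ in each layer. These sites occur consecutively and in order, since a step back would require another visit to the layer just left.

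By (4), $z_{j+1}-z_j\le q$ for all $j<k$. The trip has length at least (5), so $z_k-z_1\ge(k-1)q$. Every step therefore equals $q$, and the instance realizes the chain.

If $X$ refuels all demands, the labels $z$ of its sites contain a progression of every difference $1,\dots,K$. Hence $\mathrm{OPT}\ge F_k(K)$.

For the other bound, let $E$ attain $F_k(K)$, and open every site whose label is congruent modulo $W$ to an element of $E$. This opens at most $2k|E|$ sites. A progression of difference $q\le K$ in $E$ can be shifted by a multiple of $W$ to start in $[0,W)$, and it then lies in $[0,2W)$. So all demands are refueled. The bounds on the gap follow from Proposition 3. □

**Proof of Proposition 7.** (a) If $p$ stations refueled at least $K-s$ demands, adding a route for each remaining demand would refuel all demands with at most $12ks<\mathrm{OPT}$ stations.

(b) Since $\mathrm{OPT}\le2kW$, we have $s<W/6$. Put $\xi=4s/W<1$. Let $N_0$ and $N_1$ be the nodes fixed to zero and one, and define $Q_0$ and $Q_1$ likewise for demands. Let $V$ be the set of sites that are not fixed. Define

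$$x_v^*=\begin{cases}1,&v\in N_1,\\ \xi,&v\in V,\\ 0,&\text{otherwise,}\end{cases}\qquad\qquad y_q^*=\begin{cases}0,&q\in Q_0,\\ 1,&\text{otherwise.}\end{cases}$$

This point has value at least $K-s$. We show that it satisfies every valid $s$-local inequality, which includes the constraints of the relaxation and the fixings.

Take such an inequality. Let $Q'$ consist of $Q_1$ and the demands outside $Q_0$ whose cover variables appear in it. Then $|Q'|\le2s$. Each $q\in Q'$ has $W$ disjoint routes, of which at least $W-s\ge W/2$ avoid $N_0$. Choose one of the latter uniformly at random, and let $X_1$ be the union of the chosen routes. Then $|X_1|\le2ks$, and each $v\in V$ belongs to $X_1$ with a probability $\eta_v\le\xi$.

Put $\nu_v=(\xi-\eta_v)/(1-\eta_v)\in[0,\xi]$ for $v\in V$. These numbers sum to at most $2kW\xi=8ks$. The polytope $\{\nu\in[0,1]^V:\nu(V)\le8ks\}$ is integral. Hence there is a random set $X_2\subseteq V$, independent of $X_1$, that always has at most $8ks$ elements and contains each $v$ with probability $\nu_v$.

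Let $x$ be the incidence vector of $N_1\cup X_1\cup X_2$, and let $y$ be that of $Q'$. Every outcome $(x,y)$ respects the fixings and is feasible for (MC), since it opens at most $s+10ks\le p$ stations. It therefore satisfies the inequality. Moreover, $\mathbb Ex=x^*$, and $y$ agrees with $y^*$ on all cover variables in the inequality. Taking expectations proves (b).

(c) By (a) and (b), every tree node of depth at most $s$ has a feasible relaxation whose value exceeds the integer optimum by at least one. Such a node cannot be pruned, so the tree contains a complete binary tree of depth $s$. □

**Proof of Proposition 8.** Let $s$ be the largest integer with $12ks<\beta$, where $\beta$ is as in Proposition 5. Then $s=n^{1-1/k-o(1)}$ and $12ks<\mathrm{OPT}$, so Proposition 7 applies. Since $s\le K^{1-1/k}$, the bound at every node of depth at most $s$ is at least $K-s=(1-o(1))K$. Since $p=11ks<\beta$, Proposition 5 shows that $p$ stations refuel at most $K/D=O(K/\sqrt{\log n})$ demands. □
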